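\documentclass[a4paper, oneside]{amsart}

\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle_{\pi}}

\begin{document}

\title{Which noise spectra can a queue have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the possible power spectral densities of the number of customers in a stationary birth-death queue with bounded, state-dependent rates and finite variance.
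They are exactly the superpositions of Lorentzians with finite non-zero power and bounded cut-off frequencies, and each of them occurs with an arbitrarily small mean queue length.
Every sum of $n$ Lorentzians with power $\sigma^2$ is the spectrum of a queue of capacity $N$ if $N > n-1+2\sigma$, and some are not if $N < n-1+2\sigma$.
When $\sigma < 1/2$, at least $2^n$ queues of the minimal capacity $n$ share this spectrum.
In particular, an almost always empty queue can exhibit $1/f^{\alpha}$ noise for any $0<\alpha<2$ over any number of decades, or have exactly the spectrum of a heavy traffic M/M/1 queue.
\end{abstract}

\maketitle

\section{Introduction}

A noise with power spectral density (PSD) $1/f^{\alpha}$, $0<\alpha<2$, can be produced by adding Lorentzians with widely spread cut-off frequencies.
Such sums arise without further assumption from any signal carried by a reversible Markov chain \cite{Jiang, Erland}.
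Vanderbruggen \cite{Vanderbruggen} looked for $1/f$ noise in a much narrower setting, where the chain is a birth-death process and the signal is the number of customers.
That work expresses the PSD through the eigenvalues $\omega_k$ of the generator and the coupling coefficients $\gamma_k$ of the queue length, and relates power laws for $(\omega_k,\gamma_k)$ to the noise exponent.
Here we ask the inverse question: \textit{which eigenstructures $(\omega_k,\gamma_k)$ belong to a queue, and do they determine it?}
A queue of capacity $n$ has $2n$ rates and its PSD has $2n$ parameters, so counting does not decide either point.

The direct problem is classical \cite{Morse, Reynolds, AbateWhitt}, and several constructions go in the inverse direction.
Erland and Greenwood \cite{Erland} obtain $1/f^{\alpha}$ noise from reversible chains with a suitable eigenstructure.
Bibby, Skovgaard and S{\o}rensen \cite{Bibby} prescribe a sum of Lorentzians and a marginal law by adding several diffusions, so that the signal is in general no longer Markovian.
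Riechers and Crutchfield \cite{Riechers} build different hidden Markov models with the same PSD.
Aznagulov \cite{Aznagulov} counts the states that a reversible chain needs in order to carry exponentially relaxing observables with a constrained range.
Among birth-death processes, particular herding models give approximate power laws through a diffusion approximation \cite{Ruseckas}.

The closest exact results come from the inverse theory of Jacobi matrices.
Karlin and McGregor \cite{KarlinMcGregor} relate the rates to the spectral measure of the empty state.
Gesztesy and Simon \cite{GesztesySimon} and Gibson \cite{Gibson} find all finite Jacobi matrices with a given entry of the resolvent.
In these works the observed vectors are fixed coordinate vectors.
The queue length corresponds instead to the vector $(i\sqrt{\pi_i})_i$, which is spread over all the states and depends on the unknown rates through the stationary law $\pi$.
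To our knowledge this inverse problem has not been considered.

We show that, for bounded rates, queue lengths have all the spectra that reversible chains have (Theorem~\ref{th:all}).
For finite sums of Lorentzians we find the capacity needed in the worst case, apart from a boundary case (Theorem~\ref{th:capacity}).
For power below $1/4$ we show that exponentially many queues of minimal capacity share one spectrum (Theorem~\ref{th:minimal}).

We first solve the problem for a two-valued signal, by adapting the method of \cite{GesztesySimon}.
We then deform this signal into the queue length and follow the solutions with the Brouwer degree, a tool used for other inverse eigenvalue problems by Friedland \cite{Friedland} and Landau \cite{Landau}.
Large powers are reached by inserting states whose modes do not couple to the queue length.
Finally we apply the results to $1/f$ noise and to the M/M/1 queue, for which we also correct the exponent given in \cite{Vanderbruggen}.

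\section{Definitions and notations}

\subsection{Queues}

A \textit{queue} of capacity $N \in \{1,2,\dots,\infty\}$ is an irreducible stationary birth-death process on the integers $0 \leq i \leq N$, with bounded rates and finite variance.
The birth rates $\lambda_i$ and death rates $\mu_i$ may both depend on $i$, with $\mu_0 = 0$, and $\lambda_N = 0$ if $N$ is finite.
The queue length is the signal $x_i = i$. Its mean is $m$ and its variance is $\sigma^2$.
With the sign convention of \cite{Vanderbruggen}, the generator is
\begin{equation}
(\bG f)_i = \lambda_i (f_i - f_{i+1}) + \mu_i (f_i - f_{i-1}).
\end{equation}

A queue is equally described by its stationary \textit{masses} $\pi_i$ and its \textit{conductances} $c_i \triangleq \pi_i\lambda_i = \pi_{i+1}\mu_{i+1}$.
These coordinates identify the set $\cQ_n$ of queues of capacity $n$ with an open subset of $\mathbb{R}^{2n}$.
The generator is self-adjoint for $\ip{f}{g} \triangleq \sum_i \pi_i f_i g_i$, its energy is $\mathcal{E}(f) \triangleq \ip{f}{\bG f} = \sum_i c_i (f_{i+1}-f_i)^2$, and a telescopic sum gives
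\begin{equation}
c_i (f_i - f_{i+1}) = \sum_{j \leq i} \pi_j (\bG f)_j .
\label{eq:flux}
\end{equation}
In the coordinates $\sqrt{\pi_i} f_i$ it becomes a symmetric tridiagonal matrix $\bJ$, with
\begin{equation}
\bJ_{ii} = \lambda_i + \mu_i, \qquad \bJ_{i,i+1} = -\sqrt{\lambda_i \mu_{i+1}} = - c_i / \sqrt{\pi_i \pi_{i+1}}.
\label{eq:jacobi}
\end{equation}
In particular, in a finite queue no total rate $\lambda_i+\mu_i$ exceeds the largest eigenvalue.

\subsection{Relaxation measure}

The \textit{relaxation measure} $\nu$ is the spectral measure of $x-m$ for $\bG$.
It has mass $\sigma^2$, which we call the \textit{power}.
It is carried by an interval $(0,b]$, because $\bG$ is bounded and its kernel consists of the constants.
The autocovariance is $\mathcal{C}(\tau) = \int e^{-u\tau}\nu(du)$, and for $\omega>0$ the PSD is
\begin{equation}
S(\omega) \triangleq \int_0^\infty \mathcal{C}(\tau) \cos(\omega\tau)\, d\tau = \int \frac{u}{u^2+\omega^2}\, \nu(du).
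\label{eq:psd}
\end{equation}
By uniqueness of the Stieltjes transform, $S$ and $\nu$ determine each other.
We say that $S$ is a \textit{sum of $n$ Lorentzians} if $\nu$ consists of exactly $n$ atoms. Their positions are the cut-off frequencies.

\subsection{Signed coupling coefficients}

A queue $q \in \cQ_n$ has simple eigenvalues $0=\omega_0<\omega_1<\dots<\omega_n$.
Its orthonormal eigenfunctions $\phi_k$ do not vanish at $0$, and we choose $\phi_k(0)>0$.
For any signal $y \in \mathbb{R}^{n+1}$ we set
\begin{equation}
\gamma_k \triangleq -\ip{y}{\phi_k}, \qquad
\Phi(q,y) \triangleq (\boldsymbol\omega,\boldsymbol\gamma) = (\omega_1,\dots,\omega_n,\gamma_1,\dots,\gamma_n).
\end{equation}
The map $\Phi$ is continuous, and $|\boldsymbol\gamma|^2$ is the variance of $y$.
For $y=x$ we have $\nu = \sum_k \gamma_k^2 \delta_{\omega_k}$.

The PSD does not see the signs of the $\gamma_k$, and we use them to tell solutions apart.
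A pair $(\boldsymbol\omega,\boldsymbol\gamma)$ is of \textit{type} $s \in \{0,\dots,n-1\}$ if $0<\omega_1<\dots<\omega_n$, no $\gamma_k$ vanishes, $\gamma_1>0$, and $\gamma_k\gamma_{k+1}<0$ for exactly $s$ indices $k$.
A sum of $n$ Lorentzians thus comes from $\binom{n-1}{s}$ pairs of type $s$, and from $2^{n-1}$ such pairs in all.

\section{Queues with a prescribed power spectral density}

\subsection{Threshold signal}

The signal $\one_{>s}$ indicates that more than $s$ customers are present.
For this signal the problem has an explicit solution (App.~\ref{app:threshold}):

\begin{proposition}
\label{prop:threshold}
Let $(\boldsymbol\omega,\boldsymbol\gamma)$ be of type $s$, and let $p \in (0,1)$ satisfy $p(1-p) = |\boldsymbol\gamma|^2$.
Exactly one queue $q \in \cQ_n$ satisfies $\Phi(q,\one_{>s}) = (\boldsymbol\omega,\boldsymbol\gamma)$ and $\sum_{i>s}\pi_i = p$.
\end{proposition}

\subsection{Minimal capacity}

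When the signal is deformed, a solution could be lost because a rate tends to zero.
Jacobi matrices with a fixed spectrum degenerate into direct sums \cite{Tomei, GibsonIso}.
The key observation is that such a splitting always cancels a coupling coefficient, whatever the signal.

\begin{lemma}
\label{lem:compact}
Let $q_j \in \cQ_n$, let $y^{(j)} \to y$ in $\mathbb{R}^{n+1}$, and assume that $\Phi(q_j,y^{(j)})$ converges to a pair of some type $s$.
Then a subsequence of $(q_j)$ converges in $\cQ_n$.
\end{lemma}

\begin{proof}
The matrices of Eq.~(\ref{eq:jacobi}) are bounded.
Along a subsequence they converge to a matrix $\bJ$ with simple spectrum, and the vectors $\sqrt{\pi}\phi_k$ converge to its orthonormal eigenvectors $v^0,\dots,v^n$.
Suppose that an entry $\bJ_{i,i+1}$ vanishes, so that $\bJ$ is a direct sum of two blocks.
By simplicity each $v^k$ is supported in one block, and some $v^k$ lies in the block that does not carry $v^0$.
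Then $\gamma_k = -\sum_i y_i v^0_i v^k_i = 0$, a contradiction.

So all the entries $\bJ_{i,i+1}$ are negative.
Since $v^0 \geq 0$ and $\bJ v^0=0$, a zero entry of $v^0$ would force its neighbors to vanish. Hence $v^0>0$.
The limiting masses $(v^0_i)^2$ and conductances $-\bJ_{i,i+1} v^0_i v^0_{i+1}$ are therefore positive.
\end{proof}

A sum of $n$ Lorentzians requires a capacity of at least $n$.
In App.~\ref{app:minimal} we combine the two previous results to describe what this capacity achieves:

\begin{theorem}
\label{th:minimal}
Let $S$ be a sum of $n$ Lorentzians with power $\sigma^2$.
\begin{enumerate}[(i)]
\item If $\sigma<1/2$, at least $2^n$ queues of capacity $n$ have PSD equal to $S$.
\item For any $\sigma$ and any non-integer $m^* \in (0,n)$, at least $\binom{n-1}{\lfloor m^* \rfloor}$ queues of capacity $n$ have mean $m^*$ and PSD proportional to $S$.
\end{enumerate}
\end{theorem}

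\begin{remark}
The reflection $i \mapsto n-i$ preserves the PSD, but it only accounts for a factor $2$ in (i).
For $n=1$ the two queues are given by $\lambda_0+\mu_1 = \omega_1$ and $\lambda_0\mu_1 = \sigma^2\omega_1^2$.
\end{remark}

\subsection{Arbitrary power}

The restriction $\sigma<1/2$ comes from the unit spacing of the signal.
For the signal $(0,L,L+1,\dots,L+n-1)$, the same proof gives a solution whenever $\sigma<L/2$.
To recover a queue length we fill the gap with $L-1$ states that the process crosses quickly.
This creates $L-1$ new modes, and the rates must be tuned so that their coupling coefficients vanish exactly.
App.~\ref{app:bridge} shows that this is possible, with bounds that do not depend on $n$:

\begin{proposition}
\label{prop:bridge}
Let $b,\sigma>0$, let $L \geq 2$ be an integer with $L>2\sigma$, and let $\varepsilon_0>0$ satisfy
\begin{equation}
128 L^2 b\, \varepsilon_0 \leq 1, \qquad \sigma^2 (1+2Lb\varepsilon_0) < L^2/4.
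\label{eq:eps}
\end{equation}
Every positive measure of mass $\sigma^2$ consisting of $n$ atoms in $(0,b]$ is the relaxation measure of a queue of capacity $n+L-1$ such that
\begin{equation}
\max_i \, (\lambda_i+\mu_i) \leq 4L/\varepsilon_0, \qquad m \leq 4\sigma^2/L + L^2 b\, \varepsilon_0 .
\label{eq:uniform}
\end{equation}
\end{proposition}

The number of states used by this construction cannot be reduced in general (App.~\ref{app:capacity}):

\begin{theorem}
\label{th:capacity}
Let $n,N \geq 1$ be integers and let $\sigma>0$.
\begin{enumerate}[(i)]
\item If $N > n-1+2\sigma$, every sum of $n$ Lorentzians with power $\sigma^2$ is the PSD of a queue of capacity $N$.
\item If $N < n-1+2\sigma$, there is $\delta>0$ such that no sum of $n$ Lorentzians with power $\sigma^2$, whose cut-off frequencies are all within a factor $1+\delta$ of each other, is the PSD of a queue of capacity $N$.
\end{enumerate}
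In particular, if $2\sigma$ is not an integer, the smallest capacity that realizes all sums of $n$ Lorentzians with power $\sigma^2$ is $n+\lfloor 2\sigma \rfloor$.
\end{theorem}

\subsection{General superpositions of Lorentzians}

The bounds of Eq.~(\ref{eq:uniform}) allow us to let $n$ tend to infinity, which gives the complete description (App.~\ref{app:all}):

\begin{theorem}
\label{th:all}
A function $S$ is the PSD of a queue with bounded rates and finite variance if and only if it is given by Eq.~(\ref{eq:psd}) for a finite non-zero positive measure $\nu$ on some bounded interval $(0,b]$.
Moreover, for every $\eta>0$ the queue can be chosen with mean $m \leq \eta$, and hence with $\pi_0 \geq 1-\eta$.
\end{theorem}

The measure $\nu$ may be atomic, absolutely continuous or singular, and its support may reach $0$.
By the spectral theorem, any non-constant square-integrable signal on an irreducible stationary reversible chain with bounded total jump rates has a PSD of this form.
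Its noise spectrum is therefore that of a queue length, whatever the transition graph.
Since $m>0$ and $\eta$ is arbitrary, every queue also shares its PSD with infinitely many others.

\section{Application to $1/f$ noise and to the M/M/1 queue}

\subsection{$1/f^{\alpha}$ noise}

Let $0<\alpha<2$ and $0<a<b$. We take the usual power law distribution of cut-off frequencies (see for example \cite{Kaulakys}),
\begin{equation}
\nu(du) = \frac{2}{\pi}\sin\left(\frac{\pi\alpha}{2}\right) u^{-\alpha}\, du, \qquad a<u\leq b.
\end{equation}
With this density on the whole half-line, Eq.~(\ref{eq:psd}) would give exactly $\omega^{-\alpha}$.
We bound $u^2+\omega^2$ from below by $\omega^2$ on $(0,a]$ and by $u^2$ on $(b,\infty)$.
Since $\frac{2}{\pi}\sin(\pi\alpha/2) \leq \min(\alpha,2-\alpha)$, the queue given by Theorem~\ref{th:all} satisfies
\begin{equation}
0 \leq 1 - \omega^{\alpha} S(\omega) \leq (a/\omega)^{2-\alpha} + (\omega/b)^{\alpha}.
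\end{equation}
Every exponent thus occurs over any number of decades, in a queue that is empty with probability as close to $1$ as desired.
If $\alpha<1$ we may take $a=0$, and the power law extends down to zero frequency.

\subsection{The M/M/1 queue in heavy traffic}

For constant rates $\lambda<\mu$ the relaxation measure is known \cite{Morse, AbateWhitt}. With $u_\pm = (\sqrt{\mu}\pm\sqrt{\lambda})^2$,
\begin{equation}
\nu(du) = \frac{\mu-\lambda}{2\pi}\, \frac{\sqrt{(u_+-u)(u-u_-)}}{u^3}\, du, \qquad u_- \leq u \leq u_+.
\end{equation}
By Theorem~\ref{th:all}, an almost always empty queue has exactly the same autocovariance, however close $\lambda$ is to $\mu$.

This spectrum does not have the extended $1/f^{3/2}$ regime proposed in \cite{Vanderbruggen}.
Take $\lambda=1$ and $\mu=1+\Delta$ with $0<\Delta\leq 1$.
Then $u_- \geq \Delta^2/6$, $u_+ \leq 8$ and $\int u\,\nu(du) = \mathcal{E}(x) = 1$, so that
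\begin{gather}
0 \leq 1 - \frac{S(\omega)}{S(0)} \leq \frac{\omega^2}{u_-^2} \leq \frac{36\,\omega^2}{\Delta^4}, \\
0 \leq 1-\omega^2 S(\omega) = \int \frac{u^3\,\nu(du)}{u^2+\omega^2}
\leq \frac{\Delta\sqrt{8}}{2\pi} \int_0^\infty \frac{\sqrt{u}\,du}{u^2+\omega^2} = \frac{\Delta}{\sqrt{\omega}}.
\end{gather}
The PSD is flat for $\omega \ll \Delta^2$ and scales as $\omega^{-2}$ for $\omega \gg \Delta^2$.
Intermediate power laws are confined to a crossover whose width in decades stays bounded as $\Delta \to 0$.
The scaling $\gamma_k \sim 1/k$ in \cite{Vanderbruggen} comes from replacing the generator by a Toeplitz matrix.
This makes the boundaries absorbing and gives the signal an artificial jump at the upper one.

\subsection{Random walk on a ring}

For the symmetric walk on a ring of $M \geq 3$ states, the signal $x_i=i$ does have a jump, and the $1/f^{3/2}$ regime is present \cite{Erland, Vanderbruggen}.
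Its PSD is a sum of $\lfloor M/2 \rfloor$ Lorentzians with power $(M^2-1)/12$.
Since $1/2+1/\sqrt{3}<1.08$, Theorem~\ref{th:capacity} shows that it is exactly the PSD of a queue of capacity $\lfloor 1.08\,M \rfloor$.
The correspondence between the ring and a queue suggested in \cite{Vanderbruggen} therefore holds once the rates may depend on the state.

\section{Conclusion}

Among reversible chains with bounded rates, restricting the graph to a path and the signal to the number of customers removes no noise spectrum.
The cost is in the number of states: in the worst case, about $2\sigma$ states are needed beyond those that carry the Lorentzians.
Without a model for the rates, a PSD neither identifies a queue nor shows that it is in heavy traffic.

Our proofs establish existence and do not give formulas for the rates.
We have not treated the boundary case $N=n-1+2\sigma$, nor unbounded rates, for which $\nu$ can have unbounded support.
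It would also be interesting to know which spectra remain when the arrival rate is constant and only the service rate depends on the state.

\appendix

\section{Proof of Prop.~\ref{prop:threshold}}\label{app:threshold}

We use the classical correspondence of Stieltjes (see \cite{KarlinMcGregor, GesztesySimon}) in the following form.
Consider a path of $r+1$ states, $r \geq 0$, with positive conductances and positive masses $\pi_i$ of arbitrary sum, and fix an endpoint $e$.
Associate to it the spectral measure $\tau$ of $\one_{\{e\}}/\pi_e$ for its generator.
This is a bijection onto the positive measures on $[0,\infty)$ consisting of $r+1$ atoms, one of which is at $0$.
The atoms are the eigenvalues, and $\tau(\{0\}) = 1/\sum_i \pi_i$.

\begin{proof}
\textit{Uniqueness.}
Let $q$ be a solution. Then
\begin{equation}
c \triangleq c_s = \mathcal{E}(\one_{>s}) = \sum_k \omega_k\gamma_k^2 .
\label{eq:c}
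\end{equation}
Removing the edge $(s,s+1)$ leaves a left path and a right path, with joint generator $\bG_0$.
Let $\tau_-$ and $\tau_+$ be their measures at the endpoints $s$ and $s+1$.
With $d \triangleq \one_{\{s\}}/\pi_s - \one_{\{s+1\}}/\pi_{s+1}$ we have $\bG = \bG_0 + c \ip{d}{\cdot\,} d$, and Eq.~(\ref{eq:flux}) gives
\begin{equation}
\gamma_k = \sum_{i\leq s} \pi_i \phi_k(i) = \frac{c}{\omega_k} \ip{d}{\phi_k}.
\label{eq:gamma_d}
\end{equation}
Set $W(z) \triangleq \sum_k \omega_k\gamma_k^2/(\omega_k-z)$. Since $d$ is orthogonal to the constants,
\begin{equation}
R(z) \triangleq \ip{d}{(\bG-z)^{-1}d} = \frac{1}{c^2}\sum_k \frac{\omega_k^2\gamma_k^2}{\omega_k-z} = \frac{1}{c} + \frac{zW(z)}{c^2}.
\label{eq:R}
\end{equation}
Let $R_0$ be the same function for $\bG_0$. The resolvent identity gives $1/R = 1/R_0 + c$, that is
\begin{equation}
R_0(z) = \int \frac{(\tau_-+\tau_+)(du)}{u-z} = -\frac{1}{c} - \frac{1}{zW(z)}.
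\label{eq:R0}
\end{equation}
The function $W$ has one zero $z_k$ in each interval $(\omega_k,\omega_{k+1})$, with $W'(z_k)>0$, and no other zero.
Moreover $W(0)=|\boldsymbol\gamma|^2$, and $zW(z) \to -c$ at infinity.
By partial fractions, Eq.~(\ref{eq:R0}) is equivalent to
\begin{equation}
\tau_- + \tau_+ = \frac{\delta_0}{p(1-p)} + \sum_{k=1}^{n-1} \frac{\delta_{z_k}}{z_k W'(z_k)}.
\label{eq:tau}
\end{equation}
The masses of $\tau_-$ and $\tau_+$ at $0$ are $1/(1-p)$ and $1/p$.
They have respectively $s$ and $n-1-s$ other atoms, so each $z_k$ is an atom of exactly one of them.

The signs decide which one.
Define $Q_0(z),\dots,Q_s(z)$ by $Q_0=1$ and $(\bG Q)_i = zQ_i$ for $i<s$.
Then $P \triangleq \sum_{i\leq s}\pi_i Q_i$ is a polynomial of degree $s$ with $P(0)>0$.
The non-constant eigenfunctions of the left path obey the same recurrence and are orthogonal to the constants.
So the roots of $P$ are simple, and they are the $s$ non-zero atoms of $\tau_-$.
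By Eq.~(\ref{eq:gamma_d}), $\gamma_k = \phi_k(0) P(\omega_k)$. Therefore
\begin{equation}
\gamma_1>0, \qquad \text{and} \qquad \gamma_k\gamma_{k+1}<0 \iff z_k \text{ is an atom of } \tau_- .
\label{eq:sign}
\end{equation}
The data thus determine $c$, $\tau_-$ and $\tau_+$, and hence $q$.

\textit{Existence.}
Define $c$ by Eq.~(\ref{eq:c}).
Split the right-hand side of Eq.~(\ref{eq:tau}) according to Eq.~(\ref{eq:sign}), with masses $1/(1-p)$ and $1/p$ at $0$.
The two measures define paths of $s+1$ and $n-s$ states, with total masses $1-p$ and $p$.
Joining their endpoints by the conductance $c$ gives a queue in $\cQ_n$.
It satisfies Eq.~(\ref{eq:R0}), hence Eq.~(\ref{eq:R}).
The poles and residues of $R$, together with Eq.~(\ref{eq:gamma_d}), show that it has the prescribed $\omega_k$ and $\gamma_k^2$.
Its signs obey Eq.~(\ref{eq:sign}), so they are the prescribed ones.
\end{proof}

\section{Proof of Theorem~\ref{th:minimal}}\label{app:minimal}

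Let $U \subset \mathbb{R}^D$ be open and let $F : U \to \mathbb{R}^D$ be continuous with a compact zero set.
Its Brouwer degree is an integer that depends only on $F$ near this set.
We use the following standard properties \cite[Ch.~1]{Deimling}, \cite[IV.5]{Dold}.
\begin{enumerate}[(a)]
\item If the degree is not $0$, then $F$ has a zero.
\item If $F$ is continuous on a relatively open subset of $\mathbb{R}^D\times[t_0,t_1]$ and has a compact zero set, then the degree of $F(\cdot,t)$ does not depend on $t$.
\item If $F$ has a single zero and is injective near it, then the degree is $\pm1$.
\item The degree of a Cartesian product of maps is the product of their degrees.
\end{enumerate}

\begin{lemma}
\label{lem:degree}
Let $y_0<\dots<y_n$, let $(\boldsymbol\omega^*,\boldsymbol\gamma^*)$ be of type $s$, and assume $h \triangleq y_{s+1}-y_s > 2|\boldsymbol\gamma^*|$.
Let $U^-$ and $U^+$ be the subsets of $\cQ_n$ where the mean of $y$ is respectively below and above $y_s+h/2$.
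On each of them, $\Phi(\cdot,y)-(\boldsymbol\omega^*,\boldsymbol\gamma^*)$ has a compact zero set and a degree of absolute value $1$.
\end{lemma}

\begin{proof}
For $0\leq t\leq 1$ set
\begin{equation}
y^t \triangleq t y + (1-t)(y_s + h\one_{>s}).
\label{eq:homotopy}
\end{equation}
This signal takes no value in $(y_s,y_{s+1})$.
By Lemma~\ref{lem:compact}, the set of $(q,t)$ with $\Phi(q,y^t)=(\boldsymbol\omega^*,\boldsymbol\gamma^*)$ is compact.
On this set the mean of $y^t$ is never $y_s+h/2$, since the variance would then be at least $h^2/4>|\boldsymbol\gamma^*|^2$.
So (b) applies separately to the two open sets of $(q,t)$ where the mean of $y^t$ is below or above $y_s+h/2$.

At $t=0$ these sets are $\{p<1/2\}$ and $\{p>1/2\}$, where $p=\sum_{i>s}\pi_i$.
On either of them, $|\boldsymbol\gamma|^2 = h^2p(1-p)$ determines $p$.
Prop.~\ref{prop:threshold}, applied to $\boldsymbol\gamma/h$, shows that each contains exactly one zero.
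It also shows that $\Phi(\cdot,y^0)$ is injective near this zero, because nearby values are still of type $s$.
We conclude by (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimal}]
(i) Apply Lemma~\ref{lem:degree} with $y=x$ to each of the $2^{n-1}$ pairs associated to $S$.
Each pair gives one queue in $U^-$ and one in $U^+$. Different pairs give different queues.

(ii) Let $s=\lfloor m^*\rfloor$ and let $(\boldsymbol\omega^*,\boldsymbol\gamma^*)$ be one of the $\binom{n-1}{s}$ pairs of type $s$ associated to $S$.
Take $y=x$ in Eq.~(\ref{eq:homotopy}), write $(\boldsymbol\omega,\boldsymbol\gamma)=\Phi(q,y^t)$, and let $m_t$ be the mean of $y^t$.
Since $y^t$ is not constant, $\boldsymbol\gamma \neq 0$, and we may set
\begin{equation}
F(q,t) \triangleq \left( \boldsymbol\omega-\boldsymbol\omega^*,\; e^{m_t-m^*}\frac{\boldsymbol\gamma}{|\boldsymbol\gamma|} - \frac{\boldsymbol\gamma^*}{|\boldsymbol\gamma^*|} \right).
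\end{equation}
At a zero, $m_t=m^*$ and $\boldsymbol\gamma$ is a positive multiple of $\boldsymbol\gamma^*$, with $\operatorname{dist}(m^*,\mathbb{Z}) \leq |\boldsymbol\gamma| \leq n$.
The zero set is therefore compact by Lemma~\ref{lem:compact}.
The value $F(q,0)$ determines $\boldsymbol\omega$, $p=m_0-s$ and the direction of $\boldsymbol\gamma$, hence $\boldsymbol\gamma$ itself.
By Prop.~\ref{prop:threshold}, $F(\cdot,0)$ has a single zero and is injective near it.
So $F(\cdot,1)$ has a zero, and different pairs again give different queues.
\end{proof}

\section{Proof of Prop.~\ref{prop:bridge}}\label{app:bridge}

Write the measure as $\sum_{k=1}^n (\gamma_k^*)^2\delta_{\omega_k^*}$ with increasing $\omega_k^*$ and all $\gamma_k^*>0$, so that $(\boldsymbol\omega^*,\boldsymbol\gamma^*)$ is of type $0$.
Set $N=n+L-1$, $I=\{1,\dots,L-1\}$ and $E=\{0,L,L+1,\dots,N\}$.

\subsection{A family of queues}

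Take $q\in\cQ_n$ and label its states by $E$, in increasing order.
Let $p_i$ be its masses and $\kappa$ the conductance of its edge $(0,L)$.
Let $\Theta$ be the set of $\theta=(\theta_i)_{i\in I}$ such that $|L\theta_i-i|<1/4$ for all $i$.
We put $\theta_0=0$ and $\theta_L=1$, so that $\theta_{i+1}-\theta_i>1/(2L)$.

For $0\leq\varepsilon\leq\varepsilon_0$, give the mass $p_i$ to each $i\in E$ and the mass $\varepsilon\kappa$ to each $i\in I$.
Give the edge $(i,i+1)$ the conductance $\kappa/(\theta_{i+1}-\theta_i)$ if $i<L$, and its conductance in $q$ otherwise.
Let $\cM$ and $\cK$ be the corresponding mass and energy quadratic forms.
We normalize by dividing all masses and conductances by $Z \triangleq 1+(L-1)\varepsilon\kappa$.
This gives a probability $\pi$ and, if $\varepsilon>0$, a queue of capacity $N$.

Let $\cM_q(f)$ and $\cK_q(f)$ be the forms of $q$ evaluated on $f|_E$.
The Cauchy--Schwarz inequality gives $\kappa(f_i-f_0)^2 \leq \sum_{j<L} \kappa (f_{j+1}-f_j)^2/(\theta_{j+1}-\theta_j)$ for $i \leq L$. Hence
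\begin{gather}
\cK_q(f)\leq\cK(f), \qquad \kappa f_i^2 \leq 2\kappa f_0^2+2\cK(f) \quad (i\in I), \label{eq:cs}\\
\cM(f) \leq \cM_q(f) + 2L\varepsilon \left[ \kappa f_0^2+\cK(f) \right]. \label{eq:mass}
\end{gather}
In particular $\cM\leq 2L\varepsilon\cK$ on the functions vanishing on $E$, which form a space of dimension $N-n$.
For $\varepsilon>0$ the min-max principle gives
\begin{equation}
\omega_k \geq \frac{1}{2L\varepsilon} \geq 64Lb \qquad (k>n).
\label{eq:fast}
\end{equation}

Let $\bK$ and $\bM$ be the matrices of $\cK$ and $\cM$ in the coordinates $v_i=\sqrt{p_i}f_i$ on $E$ and $v_i=\sqrt{\kappa}f_i$ on $I$.
The matrix $\bK$ is tridiagonal, and $\bM$ is diagonal with entries $1$ on $E$ and $\varepsilon$ on $I$.
Their sum is positive definite, also at $\varepsilon=0$.
The solutions of $\bK v=\omega\bM v$ are the eigenvectors of $(\bK+\bM)^{-1}\bM$ for the eigenvalue $1/(1+\omega)$, and this matrix is similar to a symmetric one.
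At $\varepsilon=0$ these solutions are the eigenfunctions of $q$, extended to $I$ by $f_i=(1-\theta_i)f_0+\theta_if_L$.

The $n+1$ largest eigenvalues of $(\bK+\bM)^{-1}\bM$ are thus always positive and simple.
Consequently, for $k\leq n$, the quantities $\omega_k$, $\phi_k$ and $\gamma_k=-\ip{x}{\phi_k}$ are continuous on all of $\cQ_n\times\Theta\times[0,\varepsilon_0]$.

\subsection{The equations}

Let $\mathcal{U}$ be the relatively open set of parameters $(q,\theta,\varepsilon)$ where $\omega_n<2b$ and $m<L/2$.
Let $\mathcal{H}$ be the span of $\phi_0,\dots,\phi_n$, on which $\cM$ is positive definite.
On $\mathcal{U}$, if $f\in\mathcal{H}$ vanishes on $E$, then $\cM(f)\leq 4Lb\varepsilon\,\cM(f)$, so $f=0$.
Restriction to $E$ is therefore a bijection from $\mathcal{H}$ to $\mathbb{R}^E$.
Let $\hat x$ be the element of $\mathcal{H}$ that agrees with $x$ on $E$, and define a continuous map $F:\mathcal{U}\to\mathbb{R}^{2n+L-1}$ by
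\begin{equation}
F \triangleq \Big( (\omega_k-\omega_k^*)_{1\leq k\leq n},\ (\gamma_k-\gamma_k^*)_{1\leq k\leq n},\ (\hat x_i-i)_{i\in I} \Big).
\end{equation}
At a zero with $\varepsilon>0$ we have $x\in\mathcal{H}$. Hence $\gamma_k=0$ for $k>n$, and the queue has the required relaxation measure.

At $\varepsilon=0$ we have $\hat x_i=L\theta_i$.
So $F$ is then the product of $\theta\mapsto(L\theta_i-i)_{i\in I}$ with the map of Lemma~\ref{lem:degree} for $y=x|_E$.
The latter is restricted to $U^-\cap\{\omega_n<2b\}$, which contains all its zeros in $U^-$.
The zeros with $\varepsilon=0$ thus form a compact set, and the degree is $\pm1$.

It remains to show that the whole zero set of $F$ is compact, and that the zeros with $\varepsilon=\varepsilon_0$ satisfy Eq.~(\ref{eq:uniform}).
Properties (a) and (b) then give the proposition.

\subsection{Bounds at a zero with $\varepsilon>0$}

\textit{Rates.}
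Let $\Omega$ be the largest eigenvalue of $q$, and let $f\in\mathcal{H}$ restrict to its eigenfunction, with $\cM_q(f)=1$.
Then $\kappa f_0^2\leq\kappa/p_0\leq\Omega\leq\cK(f)$, and Eq.~(\ref{eq:mass}) gives
\begin{equation}
\cK(f)\leq b\,\cM(f)\leq b+4Lb\varepsilon\,\cK(f).
\end{equation}
Hence $\Omega\leq 2b$, and the total rates of $q$ are at most $2b$.
In particular $\kappa\leq 2bp_0 \leq 2b$ and $Z\leq 1+2Lb\varepsilon$.
The total rates of the queue of capacity $N$ are then at most $4Lb$ on $E$ and $4L/\varepsilon$ on $I$.
This gives the first bound in Eq.~(\ref{eq:uniform}).

\textit{Mean.}
Since $m<L/2$, we have $|i-m|\geq m$ on $E$, a set of probability $1/Z$. Therefore
\begin{equation}
m^2\leq Z\sigma^2\leq\sigma^2(1+2Lb\varepsilon_0)<L^2/4.
\label{eq:mean}
\end{equation}
Moreover $i\leq 4(i-m)^2/L$ for $i\geq L$, and $\sum_{i\in I}i\pi_i\leq L^2b\varepsilon$.
This gives the second bound in Eq.~(\ref{eq:uniform}).

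\textit{The parameters $\theta_i$.}
For any function $f$ and any $i\in I$,
\begin{equation}
\varepsilon(\bG f)_i=\frac{f_i-f_{i-1}}{\theta_i-\theta_{i-1}}-\frac{f_{i+1}-f_i}{\theta_{i+1}-\theta_i}.
\end{equation}
Solving this second difference equation yields
\begin{equation}
f_i=(1-\theta_i)f_0+\theta_if_L+\varepsilon\sum_{j\in I}\theta_{\min(i,j)}\left(1-\theta_{\max(i,j)}\right)(\bG f)_j .
\label{eq:green}
\end{equation}
Set $A_0=1$ and $A_r=\max_i|(\bG^rx)_i|$ for $r\geq1$.
The bound on the rates gives $|\bG^rx|\leq 8LbA_{r-1}$ on $E$; for $r=1$ this holds because $x$ has unit increments.
Applying Eq.~(\ref{eq:green}) to $\bG^rx$, we obtain
\begin{equation}
A_r\leq 8LbA_{r-1}+L\varepsilon A_{r+1} \qquad (r\geq1).
\end{equation}
Because $x\in\mathcal{H}$, we have $A_r=O(b^r)$, so $T\triangleq\sum_{r\geq1}A_r(32Lb)^{-r}$ is finite.
Summing the inequalities with these weights and using Eq.~(\ref{eq:eps}) gives $T\leq(1+T)/4+T/4$.
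Thus $T\leq1/2$ and $A_1\leq16Lb$.
Eq.~(\ref{eq:green}) for $f=x$ now gives
\begin{equation}
|L\theta_i-i|\leq L\varepsilon A_1\leq 1/8.
\label{eq:theta}
\end{equation}

\subsection{Compactness}

Consider a sequence of zeros with $\varepsilon>0$, and let $v^k$ be the coordinates of $\phi_k$ for $k\leq n$.
The matrices $\bK$ are positive semi-definite, with diagonal entries at most $4Lb$ on $E$ and $4L$ on $I$, so they are bounded.
By Eq.~(\ref{eq:cs}) and $\kappa \leq 2bp_0$, every vector $v$ satisfies
\begin{equation}
v_i^2\leq 4b\,v_0^2+2\,v^{\top}\bK v \qquad (i\in I).
\label{eq:coercive}
\end{equation}
So $\bK+\bM$ is uniformly positive definite, and the $v^k$ are bounded.
We pass to a subsequence along which $\varepsilon$, $\theta$, $Z$, $\bK$ and the $v^k$ converge, and keep the same letters for the limits. The limit of $\varepsilon$ may be $0$.
With $\omega_0^*=0$, we have
\begin{equation}
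\bK v^k=\omega_k^*\bM v^k, \qquad (v^k)^{\top}\bM v^l=Z\delta_{kl}, \qquad \sum_i i\,\bM_{ii}v^0_iv^k_i=-Z\gamma_k^*\neq0 \quad (k\geq1).
\label{eq:limit}
\end{equation}
By Eq.~(\ref{eq:fast}) and the continuity of eigenvalues, each $1/(1+\omega_k^*)$ remains a simple eigenvalue of $(\bK+\bM)^{-1}\bM$.

Suppose that $\bK_{i,i+1}=0$ for some $i$.
By simplicity each $v^k$ is supported on one side of this edge, and by the last relation in Eq.~(\ref{eq:limit}) it is the same side for all $k$.
These $n+1$ vectors then all vanish at $0$, or all vanish at $N$.
Both points belong to $E$, which has $n+1$ elements, so a non-trivial combination $v$ of the $v^k$ vanishes on $E$.
Eq.~(\ref{eq:coercive}) persists in the limit and gives
\begin{equation}
0<v^{\top}\bM v\leq 2L\varepsilon\,v^{\top}\bK v\leq 2Lb\varepsilon\,v^{\top}\bM v,
\end{equation}
which contradicts Eq.~(\ref{eq:eps}).

Hence all the entries $\bK_{i,i+1}$ are negative, and $v^0>0$ as in Lemma~\ref{lem:compact}.
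The entries of $v^0$ are the limits of $\sqrt{p_i}$ and $\sqrt{\kappa}$, and the other conductances of $q$ tend to $-\bK_{i,i+1}v^0_iv^0_{i+1}>0$.
So $q$ converges in $\cQ_n$.
By Eqs.~(\ref{eq:mean}) and (\ref{eq:theta}), and since $\omega_n=\omega_n^*\leq b$, the limiting parameters lie in $\mathcal{U}$.
They form a zero of $F$ by continuity. The zero set is therefore compact. \qed

\section{Proof of Theorem~\ref{th:capacity}}\label{app:capacity}

\begin{proof}
(i) Set $L=N-n+1>2\sigma$. We use Theorem~\ref{th:minimal}~(i) if $L=1$, and Prop.~\ref{prop:bridge} otherwise.

(ii) Suppose that the statement fails.
After rescaling time, there is a sequence of queues of capacity $N$ and variance $\sigma^2$ whose relaxation measures consist of $n$ atoms in $[1,1+\delta]$, with $\delta\to0$.
Along a subsequence $\pi$ converges to a law $\pi^*$, with mean $m^*$ and variance $\sigma^2$.
Let $A$ and $B$ be the smallest and largest points of its support.
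Since $\sigma^2\leq(B-A)^2/4$, the number of states outside $[A,B]$ is
\begin{equation}
N-(B-A)\leq N-2\sigma<n-1.
\end{equation}
This is impossible if $n=1$. Otherwise there are at most $n-2$ such states.

Let $\mathcal{V}$ be the span of the $n$ eigenfunctions corresponding to the atoms.
For $f\in\mathcal{V}$ we have $\|\bG f-f\|_\pi\leq\delta\|f\|_\pi$, so Eq.~(\ref{eq:flux}) gives
\begin{equation}
\Big| c_i(f_i-f_{i+1})-\sum_{j\leq i}\pi_jf_j \Big|\leq\delta\|f\|_\pi .
\label{eq:almost}
\end{equation}
Taking $f=x-m\in\mathcal{V}$ shows that $c_i\to\sum_{j\leq i}\pi_j^*(m^*-j)$, which is positive for $A\leq i<B$.

Now choose $f\in\mathcal{V}$ with $\|f\|_\pi=1$ that vanishes at $A$ and outside $[A,B]$.
This is possible because it imposes at most $n-1$ linear conditions.
By induction on $i=A,\dots,B-1$, Eq.~(\ref{eq:almost}) shows that $f_{i+1}\to0$.
So $f$ tends to $0$ at every state, which contradicts $\|f\|_\pi=1$.
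\end{proof}

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

\begin{proof}
The condition is necessary by Eq.~(\ref{eq:psd}).
Conversely, let $\nu$ have mass $\sigma^2>0$ on $(0,b]$, and assume $\eta\leq1/2$ without loss of generality.
Choose $L$ large and then $\varepsilon_0$ small, so that Prop.~\ref{prop:bridge} applies and its bound on the mean is at most $\eta$.
Set $\Lambda=4L/\varepsilon_0$.

Let $\nu_j$ be the image of $\nu$ under $u\mapsto(b/j)\lceil ju/b\rceil$.
Its moments tend to those of $\nu$, and $\nu_j((0,\delta])\leq\nu((0,\delta])$ for every $\delta>0$.
Prop.~\ref{prop:bridge} gives finite queues with relaxation measure $\nu_j$, total rates at most $\Lambda$ and mean at most $\eta$.

\textit{No power escapes to infinity.}
In any of these queues, let $g=\max(x-r,0)$ for an integer $r\geq1$.
Since $m \leq r$, we have $\|g\|_\pi^2\leq\ip{x-m}{g}$, and in particular $\|g\|_\pi\leq\sigma$.
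By Markov's inequality, $\mathcal{E}(g)=\sum_{i\geq r}\pi_i\lambda_i\leq\Lambda/r$.
We split $\ip{x-m}{g}$ between the eigenvalues in $[0,\delta]$ and the others.
On the first part $x-m$ has squared norm $\nu_j((0,\delta])$, and on the second $g$ has squared norm at most $\mathcal{E}(g)/\delta$. Hence
\begin{equation}
\frac14\sum_{i\geq2r}i^2\pi_i\leq\|g\|_\pi^2\leq\sigma\sqrt{\nu((0,\delta])}+\sigma\sqrt{\frac{\Lambda}{r\delta}} .
\label{eq:tail}
\end{equation}
The right-hand side does not depend on $j$. It is made arbitrarily small by choosing $\delta$ and then $r$.

\textit{The limit.}
Extend the masses and rates by $0$ beyond the capacity, and take a subsequence along which all $\pi_i$, $\lambda_i$ and $\mu_i$ converge.
By Eq.~(\ref{eq:tail}), the limit $\pi$ is a probability with mean $m\leq\eta$, and the vectors $\big(\sqrt{\pi_i}(i-m)\big)_i$ converge in $\ell^2$ to the corresponding vector $\xi$ of the limit.
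The tridiagonal matrices of Eq.~(\ref{eq:jacobi}) have norm at most $2\Lambda$ and converge entrywise, hence strongly, to a matrix $\bJ$.
It follows that $\xi^{\top}\bJ^l\xi=\int u^l\,\nu(du)$ for all $l\geq0$.
Compactly supported measures are determined by their moments, so the spectral measure of $\xi$ for $\bJ$ is $\nu$.

\textit{Irreducibility.}
The relations $c_i=\pi_i\lambda_i=\pi_{i+1}\mu_{i+1}$ hold in the limit, and $\pi_0\geq1-m>0$.
Let $N$ be the first index with $c_N=0$, or $N=\infty$ if there is none.
Then $\pi_i>0$ for $i\leq N$, and $\lambda_i,\mu_{i+1}>0$ for $i<N$.

If $N$ is finite, then $\lambda_N=0$ and $\sqrt{\pi}\,\one_{\leq N}$ lies in the kernel of $\bJ$.
Since $\nu(\{0\})=0$, this vector is orthogonal to $\xi$, that is $\sum_{i\leq N}\pi_i(i-m)=0$.
Hence $m\leq N$ and $\sum_{i>N}\pi_i(i-m)=0$, which forces $\pi_i=0$ for $i>N$.
Moreover $N\geq1$ because $\sigma>0$.

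Whether $N$ is finite or not, the limiting rates define a queue of capacity $N$ with bounded rates, stationary law $\pi$ and relaxation measure $\nu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AbateWhitt} J.~Abate and W.~Whitt, \emph{Simple spectral representations for the M/M/1 queue}, Queueing Systems \textbf{3} (1988), 321--345.

\bibitem{Aznagulov} M.~Aznagulov, \emph{How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains}, arXiv:2611.27406.

\bibitem{Bibby} B.~M. Bibby, I.~M. Skovgaard, and M.~S{\o}rensen, \emph{Diffusion-type models with given marginal distribution and autocorrelation function}, Bernoulli \textbf{11} (2005), 191--220.

\bibitem{Deimling} K.~Deimling, \emph{Nonlinear functional analysis}, Springer, 1985.

\bibitem{Dold} A.~Dold, \emph{Lectures on algebraic topology}, Springer, 1972.

\bibitem{Erland} S.~Erland and P.~E. Greenwood, \emph{Constructing $1/\omega^{\alpha}$ noise from reversible Markov chains}, Phys. Rev. E \textbf{76} (2007), 031114.

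\bibitem{Friedland} S.~Friedland, \emph{Inverse eigenvalue problems}, Linear Algebra Appl. \textbf{17} (1977), 15--51.

\bibitem{GesztesySimon} F.~Gesztesy and B.~Simon, \emph{$m$-functions and inverse spectral analysis for finite and semi-infinite Jacobi matrices}, J. Anal. Math. \textbf{73} (1997), 267--297.

\bibitem{Gibson} P.~C. Gibson, \emph{Inverse spectral theory of finite Jacobi matrices}, Trans. Amer. Math. Soc. \textbf{354} (2002), 4703--4749.

\bibitem{GibsonIso} P.~C. Gibson, \emph{Spectral distributions and isospectral sets of tridiagonal matrices}, arXiv:math/0207041.

\bibitem{Jiang} D.-Q. Jiang and F.-X. Zhang, \emph{The Green--Kubo formula and power spectrum of reversible Markov processes}, J. Math. Phys. \textbf{44} (2003), 4681--4689.

\bibitem{KarlinMcGregor} S.~Karlin and J.~L. McGregor, \emph{The differential equations of birth-and-death processes, and the Stieltjes moment problem}, Trans. Amer. Math. Soc. \textbf{85} (1957), 489--546.

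\bibitem{Kaulakys} B.~Kaulakys, V.~Gontis, and M.~Alaburda, \emph{Point process model of $1/f$ noise versus a sum of Lorentzians}, arXiv:cond-mat/0504025.

\bibitem{Landau} H.~J. Landau, \emph{The inverse eigenvalue problem for real symmetric Toeplitz matrices}, J. Amer. Math. Soc. \textbf{7} (1994), 749--767.

\bibitem{Morse} P.~M. Morse, \emph{Stochastic properties of waiting lines}, Oper. Res. \textbf{3} (1955), 255--261.

\bibitem{Reynolds} J.~F. Reynolds, \emph{The covariance structure of queues and related processes -- a survey of recent work}, Adv. Appl. Probab. \textbf{7} (1975), 383--415.

\bibitem{Riechers} P.~M. Riechers and J.~P. Crutchfield, \emph{Fraudulent white noise: flat power spectra belie arbitrarily complex processes}, arXiv:1908.11405.

\bibitem{Ruseckas} J.~Ruseckas, B.~Kaulakys, and V.~Gontis, \emph{Herding model and $1/f$ noise}, arXiv:1111.1306.

\bibitem{Tomei} C.~Tomei, \emph{The topology of isospectral manifolds of tridiagonal matrices}, Duke Math. J. \textbf{51} (1984), 981--996.

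\bibitem{Vanderbruggen} T.~Vanderbruggen, \emph{$1/f^{3/2}$ noise in heavy traffic M/M/1 queue}, arXiv:2302.03467.

\end{thebibliography}

\end{document}
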